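# On the Existence and Construction of Stationary Duals for Piecewise Linear Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stationary duality attaches to a problem with an $\ell_0$ or Heaviside penalty a Fenchel-type dual problem whose local minimizers correspond to the primal ones. We determine exactly which piecewise linear penalties admit a dual penalty with this property. Here a piecewise linear function is a finite minimum of polyhedral convex functions, so it may be nonseparable, discontinuous and extended-valued. A dual exists if and only if the local minimizers of every linear perturbation of the penalty form a closed convex set. The dual is then piecewise linear and unique up to a function with finitely many values. Under Slater conditions, it gives the correspondence of local solutions for all three-block problems. If such a penalty is bounded below, it is a convex function plus a function with finitely many values, and a dual is given by an explicit extension of Fenchel conjugation. Without assuming piecewise linearity, we also settle the existence question for separable penalties whose terms are monotone on each side of a minimum at the origin. An example shows that the criterion is not sufficient for general semialgebraic penalties.

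## 1 Introduction

We study the pair of problems

$$
\inf_{x\in\mathbb R^n}\ F(x):=f(x)+g(Ax)+\Phi(Bx-b), \tag{P}
$$

$$
\inf_{w=[y;z]}\ G(w):=\langle b,z\rangle+f^*(-A^\top y-B^\top z)+g^*(y)+\Psi(z). \tag{D}
$$

Here $f$ and $g$ are proper, lower semicontinuous (lsc) and convex, $A\in\mathbb R^{m\times n}$, $B\in\mathbb R^{r\times n}$, $b\in\mathbb R^r$, and $\Phi,\Psi:\mathbb R^r\to(-\infty,\infty]$ are proper and lsc.

For convex $\Phi$, the choice $\Psi=\Phi^*$ gives Fenchel duality. For a cardinality function this choice is useless, because $\Phi^*$ is finite only at the origin. Zhang, Xiu and Qi [14, 16] found a substitute. For positive weights $\lambda_i,\mu_i$ they paired

$$
\begin{aligned}
\Phi_{0,\lambda}(u)&=\textstyle\sum_i\lambda_i\mathbb 1_{\{u_i\ne0\}} &&\text{with}& \Psi_{0,\mu}(z)&=\textstyle\sum_i\mu_i\mathbb 1_{\{z_i\ne0\}},\\
\Phi_{+,\lambda}(u)&=\textstyle\sum_i\lambda_i\mathbb 1_{\{u_i>0\}} &&\text{with}& \Psi_{+,\mu}(z)&=\Psi_{0,\mu}(z)+\delta_{\mathbb R^r_+}(z).
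\end{aligned}
$$

The limiting subdifferentials of each pair satisfy the *stationary duality* relation

$$
z\in\partial\Phi(u)\iff u\in\partial\Psi(z). \tag{1}
$$

They proved that, under Slater conditions, the local minimizers of (P) and (D) then correspond.

Our aim is to find out how far this phenomenon extends. We ask for the correspondence only in the simplest instances, where $f=\frac\rho2\|\cdot-t\|^2$, $g$ is absent, $B=I$ and $b=0$. Local minimizers are always required to have finite value.

**Definition 1.** The function $\Psi$ is a *local dual* of $\Phi$ if the following statements are equivalent for all $\rho>0$ and $t,u\in\mathbb R^r$:

- $u$ is a local minimizer of $\frac\rho2\|\cdot-t\|^2+\Phi$;
- $z:=\rho(t-u)$ is a local minimizer of $\frac1{2\rho}\|\cdot\|^2-\langle t,\cdot\rangle+\Psi$.

We call a function *piecewise linear* (PL) if it is the minimum of finitely many proper polyhedral convex functions.

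### 1.1 Examples

**(E1) Counting violated blocks.** Split $u$ into blocks $u_i$, and let $R_i$ be nonempty convex polyhedra. The penalty $\sum_i\lambda_i\mathbb 1_{\{u_i\notin R_i\}}$ is PL. It includes $\Phi_{0,\lambda}$, $\Phi_{+,\lambda}$, and the number of violated scenarios in a sampled joint chance constraint.

**(E2) Overlapping group sparsity.** Let $\mathcal G$ be a family of index sets covering $\{1,\dots,r\}$. The penalty $\sum_{\Gamma\in\mathcal G}\lambda_\Gamma\mathbb 1_{\{u_\Gamma\ne0\}}$, with $\lambda_\Gamma>0$, is PL and generally nonseparable.

**(E3) Relatives of cardinality.** The capped $\ell_1$ penalty, the ramp loss and the indicator of a cardinality constraint are PL. The SCAD, MCP, $\ell_p$ ($0<p<1$) and rank penalties are not.

### 1.2 Research questions and literature review

The first question is the **existence of a dual penalty**. Stationary duality was introduced for $\Phi_{+,\lambda}$ in [14] and applied to support vector machines in [15]. It was extended to $\Phi_{0,\lambda}$ and to three blocks in [16], and it underlies the algorithm of [17]. We know of no criterion that decides whether another nonconvex penalty admits such a theory. The dualities of Ekeland [6] and Toland [11] use a multivalued Legendre transform and a difference of convex functions, respectively. Chancelier and De Lara [3] treat $\ell_0$ by changing the bilinear coupling. These approaches lead to dual objects of a different form from (D).

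The second question is the **construction of the dual**. In [14], $\Psi$ is obtained by reflecting a one-dimensional subdifferential graph. In higher dimensions, (1) prescribes the slopes of $\Psi$ and the location and direction of its jumps. It is not clear that any function meets these requirements. For instance, they might force $\Psi$ to jump only upward around a closed loop.

We overcome this difficulty with the Euler characteristic, and we borrow two classical ideas. Polarity extends linearly to combinations of indicator functions [2, Ch. IV], and there are sheaf-theoretic versions of this fact for the Legendre transform [8, §5.4], [13, App. A]. The local index in Section 3.4 is a variant of Banchoff's index [1]. These transforms generally produce signed or multivalued objects. The work here is to show when they produce an lsc function with the required local minimizers.

### 1.3 Main contributions

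Let $M_\Phi(z)$ be the set of local minimizers of $\Phi-\langle z,\cdot\rangle$. Our results center on the condition

$$
M_\Phi(z)\ \text{ is closed and convex (possibly empty) for every } z\in\mathbb R^r. \tag{C}
$$

(i) **On existence.** A PL function has a local dual if and only if (C) holds. Every local dual of a PL function is PL and satisfies (1), and any two differ by a function with finitely many values. See Thm. 13, which is the main result.

(ii) **On construction.** A PL function that satisfies (C) and is bounded below is a convex function plus a function with finitely many values. A local dual is then given by an explicit conjugation formula. See Thm. 14.

(iii) **On illustration.** The penalties in (E1) have local duals, those in (E3) do not, and those in (E2) do exactly when every index lies in a smallest group. Prop. 16 treats all separable lsc penalties whose terms are monotone on each side of a minimum at the origin.

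(iv) **On the correspondence of solutions.** The local correspondence theorem of [16] extends, under Slater conditions, to every PL penalty satisfying (C). See Thm. 17. For (E1), the conjugation formula produces weights with $e^{-\lambda_i}+e^{-\mu_i}=1$. With these weights, strong convexity, a Slater condition and unique multipliers, the numbers $e^{-F(x)-G(w)}$ sum to one over the pairs of corresponding local solutions. See Prop. 18.

### 1.4 Organization

Section 2 collects the tools. Section 3 proves the existence theorem and the conjugation formula, and works out the examples. Section 4 returns to (P) and (D), and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notation

A *polyhedron* is closed and convex. A convex set that is a finite union of polyhedra is a polyhedron [9, Thm. 19.6]. For a set $S$, we write $\mathbb 1_S$ for its $0/1$ characteristic function, $\delta_S$ for its $0/\infty$ indicator function, and $\sigma_S$ for its support function.

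We identify a vector with the linear function it defines, so $\Phi-z$ means $\Phi-\langle z,\cdot\rangle$. We abbreviate $M_\Phi$ to $M$. A vector is *lexicographically positive* if it is nonzero and its first nonzero entry is positive.

### 2.2 Subdifferentials and conjugacy

The Fréchet and limiting subdifferentials are denoted by $\widehat\partial$ and $\partial$ [10]. For $u\in\operatorname{dom}\Phi$, the proximal subdifferential $\partial_p\Phi(u)$ is the convex set of those $z$ for which, with some $\rho>0$,

$$
\Phi(u')\ge\Phi(u)+\langle z,u'-u\rangle-\tfrac\rho2\|u'-u\|^2\quad\text{for all }u'\text{ near }u. \tag{2}
$$

We call $z$ *flat* if (2) holds for every $\rho>0$, on a neighborhood that may depend on $\rho$.

**Lemma 2.** Let $\Phi$ be proper and lsc, and let $p$ be proper and polyhedral convex.

(i) (Density [4, Ch. 1, Thm. 3.1].) For each $u\in\operatorname{dom}\Phi$ there are $u^k\to u$ with $\Phi(u^k)\to\Phi(u)$ and $\partial_p\Phi(u^k)\neq\emptyset$.

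(ii) (Mean value inequality; a special case of [4, Ch. 3, Thm. 2.6].) Let $V$ be open and convex, and suppose $\partial_p\Phi(u)\subseteq Z$ for all $u\in V$. Then $\Phi(u'')\le\Phi(u')+\sigma_Z(u''-u')$ for $u'\in V\cap\operatorname{dom}\Phi$ and $u''\in V$.

(iii) ([9, Thms. 19.2 and 23.10].) The conjugate $p^*$ is polyhedral. For $u\in\operatorname{dom}p$, the set $\partial p(u)$ is a nonempty polyhedron. Moreover, $u+te\in\operatorname{dom}p$ for small $t>0$ if and only if $\sigma_{\partial p(u)}(e)<\infty$.

### 2.3 Local convexity and the Euler characteristic

**Lemma 3.** (i) (Tietze–Nakajima; see [12].) A closed connected set $S\subseteq\mathbb R^r$ is convex if each of its points has a neighborhood whose intersection with $S$ is convex.

(ii) ([2, §I.7].) On the linear span of the characteristic functions of polyhedra there is a linear functional $\chi$ with $\chi(\mathbb 1_R)=1$ for every nonempty polyhedron $R$.

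(iii) Let $h$ be in this span and $e\neq0$. If $\chi(h\mathbb 1_\Lambda)=0$ for every line $\Lambda$ parallel to $e$, then $\chi(h)=0$.

To see (iii), write $h=\sum_k\alpha_k\mathbb 1_{R_k}$ with $R_k\ne\emptyset$, and let $\pi$ be the projection along $e$. The hypothesis says that $\sum_k\alpha_k\mathbb 1_{\pi R_k}=0$. Applying $\chi$ gives $\sum_k\alpha_k=0$.

### 2.4 Cells of a piecewise linear function

Let $\Phi=\min_kc_k$ be PL. For $u\in\operatorname{dom}\Phi$,

$$
Z(u):=\partial_p\Phi(u)=\widehat\partial\Phi(u)=\{z: u\in M(z)\}=\bigcap_{k:\,c_k(u)=\Phi(u)}\partial c_k(u). \tag{3}
$$

Indeed, a Fréchet subgradient of $\Phi$ is a subgradient of each active $c_k$, and near $u$ the inactive $c_k$ exceed $\Phi(u)$ by a fixed margin. Thus $Z(u)$ is a polyhedron and all its elements are flat.

A finite arrangement of hyperplanes partitions $\mathbb R^r$ into relatively open convex *cells*. The closure of a cell is a polyhedron and a union of cells. We write $P\preceq P'$ if $P\subseteq\operatorname{cl}P'$. In that case $(u,u']\subseteq P'$ for $u\in P$ and $u'\in P'$. Each point of $P$ has a neighborhood that meets only cells $P'\succeq P$.

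Take the hyperplanes that describe the sets $\operatorname{dom}c_k$, together with those on which two affine pieces of the functions $c_k$ (with equal or different $k$) agree. The resulting cells in the closed set $\operatorname{dom}\Phi$ are called *primal cells*. On a primal cell $P$, the function $\Phi$ is affine and $Z(u)=:Z(P)$ is constant. Let $\ell_P$ be the affine extension of $\Phi|_P$ to $\operatorname{cl}P$, set to $+\infty$ elsewhere, and let $D_P:=\operatorname{dom}\ell_P^*$.

Next take an arrangement in $z$-space for which all the polyhedra $Z(P)$ and $D_P$ are unions of cells. Its cells are called *dual cells*. On a dual cell $Q$, the set $M(z)=:M(Q)$ is constant and is a union of primal cells. Since each $Z(P)$ is closed,

$$
Q\preceq Q'\ \Longrightarrow\ M(Q')\subseteq M(Q). \tag{4}
$$

An affine function with a local minimum on a relatively open convex set is constant there. Hence

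$$
\Phi-z\ \text{ is constant on each primal cell contained in } M(z). \tag{5}
$$

Finally, if all the sets $M(z)$ are convex, then

$$
u,u'\in M(z)\cap M(z')\ \Longrightarrow\ \langle z-z',u-u'\rangle=0. \tag{6}
$$

To see this for $u\ne u'$, apply (5) to two distinct points of $[u,u']$ that lie in one cell.

## 3 Existence of Local Duals

### 3.1 Necessary conditions

**Lemma 4.** Let $\Phi$ and $\Psi$ be proper and lsc. Then $\Psi$ is a local dual of $\Phi$ if and only if $\partial_p\Psi=(\partial_p\Phi)^{-1}$ and all proximal subgradients of both functions are flat. In particular, the relation is symmetric, and it forces each set $(\partial_p\Phi)^{-1}(z)$ to be convex.

**Proof.** Fix $u$ and $z$, and put $t=u+z/\rho$. The first statement in Def. 1 is (2). The second is the same inequality for $\Psi$ at $z$, with subgradient $u$ and constant $1/\rho$. The first persists when $\rho$ increases, and the second persists when $\rho$ decreases. So they are equivalent for every $\rho$ exactly when both hold for all $\rho$ or both fail for all $\rho$. $\square$

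**Lemma 5.** Let $\Phi$ be PL with a local dual $\Psi$. Then $\Psi$ is PL and (C) holds. Moreover, $\Psi-u$ is constant on $Q$ for every dual cell $Q$ and every $u\in M(Q)$.

**Proof.** By Lem. 4 and (3), $M(z)=\partial_p\Psi(z)$ is convex, so (6) holds.

Let $u\in M(Q)$ and $z\in Q$. By (4), all proximal subgradients of $\Psi$ near $z$ lie in $M(Q)$. Lem. 2(ii) and (6) give $\Psi(z'')\le\Psi(z')+\langle u,z''-z'\rangle$ for $z',z''\in Q$ near $z$. Thus $\Psi-u$ is locally constant on $Q$, and hence constant on $Q$.

For each $Q$ with $M(Q)\ne\emptyset$, extend $\Psi|_Q$ affinely to $\operatorname{cl}Q$ and by $+\infty$ elsewhere. By lower semicontinuity, $\Psi$ is at most the minimum of these extensions. By Lem. 2(i), it is at least that minimum. Hence $\Psi$ is PL, and $M(z)=\partial_p\Psi(z)$ is closed by (3). $\square$

### 3.2 Local structure

**Throughout Sections 3.2–3.4, $\Phi$ is PL and satisfies (C).** Each $M(z)$ is then a polyhedron. Its closedness gives

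$$
P\preceq P'\ \Longrightarrow\ Z(P')\subseteq Z(P). \tag{7}
$$

Together with Lem. 2(i), this shows that $Z(u)\ne\emptyset$ on $\operatorname{dom}\Phi$. The graph of $Z$ is the closed set $\bigcup_P\operatorname{cl}P\times Z(P)$, so $\partial\Phi=Z$.

Let $P\preceq P'$ be primal cells and $z\in Z(P')$. By (5) and (7), $\Phi-z$ is constant on each of the two cells. Therefore $\ell_{P'}-\Phi$ is constant on $P$. We call this constant the *jump*:

$$
J(P,P')=(\Phi-z)|_{P'}-(\Phi-z)|_P\ \ge0. \tag{8}
$$

The inequality follows from lower semicontinuity. We also define the polyhedral cone $K(u):=\operatorname{dom}\sigma_{Z(u)}$.

**Lemma 6.** Let $u$ lie in the primal cell $P$, and let $V$ be a sufficiently small open ball about $u$.

(i) For $u'\in V\cap\operatorname{dom}\Phi$ and $e\in K(u)$, the function $t\mapsto\Phi(u'+te)-t\sigma_{Z(u)}(e)$ is finite, nonincreasing and right-continuous for $t\ge0$, as long as $u'+te\in V$.

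(ii) For a primal cell $P'\succeq P$ and $u'\in P'$, we have $J(P,P')=0$ if and only if $u'-u\in K(u)$.

(iii) There is $\eta>0$ such that, for $u'\in V$,

$$
\Phi(u')=\Phi(u)+\sigma_{Z(u)}(u'-u)\ \text{ if }u'-u\in K(u),\qquad \Phi(u')\ge\Phi(u)+\eta\ \text{ otherwise}.
$$

**Proof.** Finiteness and monotonicity in (i) follow from (7) and Lem. 2(ii). A nonincreasing lsc function is right-continuous.

For (ii), put $e=u'-u$ and take $z\in Z(P')\subseteq Z(u)$. Then

$$
\Phi(u+te)=\Phi(u)+J(P,P')+t\langle z,e\rangle,\qquad 0<t\le1.
$$

If $e\in K(u)$, then $J(P,P')=0$ by (i). If $J(P,P')=0$, then every $z'\in Z(u)$ satisfies $\langle z',e\rangle\le\langle z,e\rangle$, so $\sigma_{Z(u)}(e)=\langle z,e\rangle<\infty$.

This also proves (iii), because there are finitely many cells and $V\cap(u+K(u))\subseteq\operatorname{dom}\Phi$ by (i). $\square$

Now let $Q\preceq Q'$ be dual cells with $M(Q)\ne\emptyset$. Take $z\in Q$ and $z'\in Q'$, and put $d=z'-z$. Since $D_P$ is closed and is a union of dual cells, Lem. 2(iii) gives

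$$
z'\in D_P\iff z\in D_P\ \text{ and } d\text{ is bounded above on }\partial\ell_P^*(z)=\operatorname{argmin}(\ell_P-z). \tag{9}
$$

We call the pair $(Q,Q')$ *tight* if $d$ is bounded above on $M(Q)$. For $P\subseteq M(Q)$ we have $\partial\ell_P^*(z)=\operatorname{cl}P$. So by (9), tightness does not depend on the choice of $z$ and $z'$.

**Lemma 7.** If $(Q,Q')$ is tight, then $M(Q')$ is the nonempty set of maximizers of $d$ on $M(Q)$.

**Proof.** Let $u$ be a maximizer, and let $e$ be normal to $Z(u)$ at $z$. Then $\sigma_{Z(u)}(e)=\langle z,e\rangle$. By Lem. 6(iii), $\Phi-z$ has the same value at $u$ and at $u+te$ for small $t>0$. Hence $u+te\in M(z)$ for small $t$, and so $\langle d,e\rangle\le0$.

It follows that $d$ is tangent to the polyhedron $Z(u)$ at $z$. Thus $z+td\in Z(u)\cap Q'$ for small $t>0$, and $u\in M(Q')$. By (4) and (6), every other point of $M(Q')$ is also a maximizer. $\square$

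### 3.3 Convex branches and levels

Let $X$ be $\operatorname{dom}\Phi$ with the topology of the graph of $\Phi$. Thus $u^k\to u$ in $X$ means that $u^k\to u$ and $\Phi(u^k)\to\Phi(u)$. The next lemma passes from local to global information.

**Lemma 8.** If $M(\bar z)\ne\emptyset$, then $X$ has a connected component $W$ such that $p:=\Phi+\delta_W$ is polyhedral convex, $\partial p(u)=Z(u)$ for $u\in W$, and $\bar z\in\operatorname{dom}p^*$.

**Proof.** Replacing $\Phi$ by $\Phi-\bar z$, we assume $\bar z=0$. By (5), $\Phi$ takes finitely many values on $M(0)$. Let $u_0\in M(0)$ attain the smallest of them, $v$. Choose $\varepsilon>0$ smaller than $\operatorname{dist}(0,Z(P))$ for every primal cell with $0\notin Z(P)$, and put

$$
\Phi_\varepsilon:=\Phi+\varepsilon\|\cdot-u_0\|.
$$

By Lem. 6(iii), the intersections of $u+K(u)$ with small closed balls about $u$ form a neighborhood base at $u$ in $X$. These *basic neighborhoods* are compact and convex, and $\Phi$ and $\Phi_\varepsilon$ are convex and continuous on them.

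For $s\ge v$, let $W_s$ be the component of $u_0$ in the subspace $\{\Phi_\varepsilon\le s\}$ of $X$. For a basic neighborhood $Y$ of a point of $W_s$, the set $Y\cap\{\Phi_\varepsilon\le s\}$ is convex. Hence

$$
Y\cap W_s=Y\cap\{\Phi_\varepsilon\le s\}. \tag{10}
$$

Call $s$ *good* if $W_s$ is compact in $X$. In that case the topology of $X$ and the Euclidean topology agree on $W_s$. By (10) and Lem. 3(i), $W_s$ is then convex. The function $\Phi$ is locally convex on it, hence convex, with minimum $v$. The value $v$ is good because $W_v=\{u_0\}$. We show that all $s\ge v$ are good.

*Step 1. The good values form an interval $[v,s^*)$.* Let $s$ be good. Smaller values are good because their components are closed subsets of $W_s$. Cover $W_s$ by the interiors of finitely many basic neighborhoods of its points, and let $Y$ be the union of these neighborhoods. The boundary of $Y$ in $X$ is compact, and $\Phi_\varepsilon>s$ on it by (10). For $s'$ slightly larger than $s$, the connected set $W_{s'}$ misses this boundary. It is therefore a closed subset of $Y$, and $s'$ is good.

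Suppose now that $s^*<\infty$, and put $N:=\bigcup_{s<s^*}W_s$. This set is convex. It is bounded because $\Phi\ge v$ on it. On $N$, the function $\Phi$ is convex, and it is Lipschitz because it is continuous along segments and has finitely many affine pieces. Let $\widehat\Phi$ and $\widehat\Phi_\varepsilon$ be the continuous extensions of $\Phi|_N$ and $\Phi_\varepsilon|_N$ to the Euclidean closure $\operatorname{cl}N$. For $v\le s<s^*$, the convex set $N\cap\{\Phi_\varepsilon\le s\}$ equals the compact set $W_s$. Consequently

$$
N=\{a\in\operatorname{cl}N:\widehat\Phi_\varepsilon(a)<s^*\}. \tag{11}
$$

*Step 2. We have $\Phi(a)=\widehat\Phi(a)$ for all $a\in\operatorname{cl}N$.* Lower semicontinuity gives $\Phi(a)\le\widehat\Phi(a)$. For the reverse inequality there are two cases.

**Case 1: $a\in M(0)$.** By (11) and convexity, $[u_0,a)\subseteq N\cap M(0)$. On this segment $\Phi$ is continuous and takes finitely many values, so it equals $v$. Hence $\widehat\Phi(a)=v\le\Phi(a)$ by the choice of $v$.

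**Case 2: $a\notin M(0)$.** By the choice of $\varepsilon$, there is a unit vector $e$ with $\theta:=-\sigma_{Z(a)}(e)-\varepsilon>0$. By Lem. 6(i), there is $t_0>0$ such that, for all $a'\in N$ near $a$, the path $t\mapsto a'+te$ is right-continuous in $X$ and

$$
\Phi_\varepsilon(a'+te)\le\Phi_\varepsilon(a')-\theta t,\qquad0\le t\le t_0.
$$

Choose $s<s^*$ with $a'\in W_s$. The set of $t\in[0,t_0]$ with $a'+te\in W_s$ is closed and contains $0$. By (10), it contains a right neighborhood of each of its points below $t_0$. So it is all of $[0,t_0]$. Letting $a'\to a$ and using (11), we get $a+te\in N$ for $0<t\le t_0$. Therefore $\widehat\Phi(a)=\lim_{t\downarrow0}\Phi(a+te)=\Phi(a)$.

*Step 3. We have $s^*=\infty$.* By Step 2, $\operatorname{cl}N$ is a compact connected subset of $\{\Phi_\varepsilon\le s^*\}$ in $X$. We claim that it is relatively open. A basic neighborhood $Y$ of a point of $\operatorname{cl}N$ contains some $a_1\in N$. If $a'\in Y$ and $\Phi_\varepsilon(a')\le s^*$, then $\Phi_\varepsilon<s^*$ on $[a_1,a')\subseteq Y$. This segment is connected to $a_1$ in $X$ below the level $s^*$, so it lies in $N$. Thus $a'\in\operatorname{cl}N$, which proves the claim. Hence $W_{s^*}=\operatorname{cl}N$ and $s^*$ is good, contradicting Step 1.

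*Step 4. Conclusion.* Put $W:=\bigcup_sW_s$. As above, $W$ is convex, $\Phi$ is convex and Lipschitz on $W$, and $W\cap\{\Phi_\varepsilon\le s\}=W_s$. So $W$ is closed. A basic neighborhood of a point of $W$ lies in $W_s$ for large $s$, so $W$ is a component of $X$. Primal cells are connected in $X$. Hence $W$ is a union of cells, and thus a polyhedron. Lem. 6(iii) gives $\partial p=Z$ on $W$. Finally, $0\in\partial p(u_0)$. $\square$

**Lemma 9.** Let $p$ be as in Lem. 8 and $D:=\operatorname{dom}p^*$.

(i) The set $D$ is a union of dual cells. If it contains one cell of a tight pair, it contains both.

(ii) For each $u\in\operatorname{dom}\Phi$, the function $p^*-u$ is constant on $Z(u)\cap D$.

**Proof.** We have $D=\bigcap_{P\subseteq W}D_P$, and $\emptyset\ne\partial p^*(z)\subseteq M(z)$ for $z\in D$. Assertion (i) follows from the closedness of $D$ and from Lem. 2(iii) applied to $p^*$.

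For (ii), let $z,z'$ lie in one dual cell $Q\subseteq Z(u)\cap D$, and take $u'\in\partial p^*(z)$. By (6),

$$
p^*(z')-p^*(z)\ge\langle u',z'-z\rangle=\langle u,z'-z\rangle.
$$

By symmetry, equality holds. So the continuous function $p^*-u$ takes finitely many values on the convex set $Z(u)\cap D$, and it is constant there. $\square$

A *level function* is a function $\kappa:\operatorname{dom}\Phi\to\mathbb R$ that is constant on primal cells and satisfies

$$
\operatorname{sgn}\big(\kappa(P')-\kappa(P)\big)=\operatorname{sgn}J(P,P')\qquad\text{whenever }P\preceq P'.
$$

**Lemma 10.** A level function exists.

**Proof.** Form a directed graph on the primal cells. For $P\preceq P'$, draw an arc $P'\to P$, and also draw $P\to P'$ if $J(P,P')=0$. We claim that no directed cycle contains an arc with a positive jump. Given this claim, the number $\kappa(P)$ of cells reachable from $P$ is a level function.

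Take a cell $P_0$ of a cycle, and apply Lem. 8 to some $\bar z\in Z(P_0)$. Let $\mathcal U$ consist of the cells $P$ with $Z(P)\cap D\ne\emptyset$. It contains $P_0$. We show that no arc leaves $\mathcal U$.

For arcs $P'\to P$ this follows from (7). Now let $P\in\mathcal U$ and $P\preceq P'$ with $J(P,P')=0$. Take $u\in P$ and $u'\in P'$, and put $e=u'-u$. By Lem. 6(ii), $e$ attains a maximum on the polyhedron $Z(u)\cap D$, say at $z$.

Let $d$ be normal to $M(z)$ at $u$. For small $t>0$, the cells of $z$ and $z+td$ form a tight pair. By Lems. 7 and 9(i), $z+td\in Z(u)\cap D$, so $\langle e,d\rangle\le0$. Thus $e$ is tangent to the polyhedron $M(z)$ at $u$, and $u+te\in M(z)\cap P'$ for small $t>0$. Hence $z\in Z(P')$ and $P'\in\mathcal U$.

For $P\in\mathcal U$, define

$$
\gamma(P):=\Phi(u)+p^*(z)-\langle u,z\rangle,\qquad u\in P,\quad z\in Z(P)\cap D.
$$

This is well defined by (5) and Lem. 9(ii). By (8), $\gamma(P')-\gamma(P)=J(P,P')$ for $P\preceq P'$ in $\mathcal U$. So $\gamma$ is nonincreasing along the cycle and decreases strictly at every positive jump. The claim follows. $\square$

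### 3.4 Ordering the dual cells

Fix any level function $\kappa$, with values $\kappa_1<\dots<\kappa_L$. The sets $C_j:=\{\kappa\le\kappa_j\}$ are closed unions of cells. By Lem. 6,

$$
\kappa(u)=\kappa_j\ \Longrightarrow\ C_j\text{ coincides with }u+K(u)\text{ near }u. \tag{12}
$$

By induction on the dimension of the cells, there are integers $\alpha_{jP}$ with $\mathbb 1_{C_j}=\sum_{P\subseteq C_j}\alpha_{jP}\mathbb 1_{\operatorname{cl}P}$. Define

$$
\iota_{j,z}:=\sum_{P\subseteq C_j}\alpha_{jP}\mathbb 1_{\partial\ell_P^*(z)},\qquad
\nu_j(z):=\chi(\iota_{j,z})=\sum_{P\subseteq C_j}\alpha_{jP}\mathbb 1_{D_P}(z).
$$

The vector $\nu=(\nu_1,\dots,\nu_L)$ is constant on dual cells. The coefficients $\alpha_{jP}$ may be negative, and the next lemma describes the resulting cancellation.

**Lemma 11.** If $u\notin C_j\cap M(z)$, then $\iota_{j,z}(u)=0$. If $u\in M(z)$ and $\kappa(u)=\kappa_j$, then $\iota_{j,z}(u)=1$.

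**Proof.** The case $u\notin C_j$ is clear, so let $u\in C_j$. All sums below run over the cells $P\subseteq C_j$ with $u\in\operatorname{cl}P$. Let $T_P$ be the tangent cone of $\operatorname{cl}P$ at $u$, and put $T:=\bigcup T_P$. Then $\mathbb 1_T=\sum\alpha_{jP}\mathbb 1_{T_P}$ and $\chi(\mathbb 1_T)=\sum\alpha_{jP}=1$.

For $e\in T$, let $q(e)$ be the slope of $t\mapsto(\Phi-z)(u+te)$ on a small interval $(0,t_0)$. Since jumps are constant, $q$ agrees on $T_P$ with the linear part of $\ell_P-z$. In particular, $q$ is continuous on $T$. Put $E:=\{e\in T:q(e)\le-1\}$. The point $u$ minimizes $\ell_P-z$ exactly when the polyhedron $T_P\cap E$ is empty. Hence

$$
\iota_{j,z}(u)=\sum\alpha_{jP}\big(1-\chi(\mathbb 1_{T_P\cap E})\big)=1-\chi(\mathbb 1_E).
$$

Suppose first that $u\in M(z)$ and $\kappa(u)=\kappa_j$. Then $T=K(u)$ by (12), and $q=\sigma_{Z(u)}-z\ge0$ on $T$. So $E=\emptyset$ and $\iota_{j,z}(u)=1$.

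Suppose now that $u\notin M(z)$. Separating $z$ from $Z(u)$ gives a vector $e_0$ with $\sigma_{Z(u)}(e_0)-\langle z,e_0\rangle=-1$. We claim that

$$
e\in T,\ s\ge0\ \Longrightarrow\ e+se_0\in T\ \text{ and }\ q(e+se_0)\le q(e)-s. \tag{13}
$$

For small $\tau>0$, the segment $t\mapsto u+\tau(e+te_0)$, $0\le t\le s$, starts in $C_j$ and stays in the ball $V$ of Lem. 6. By Lem. 6(i), $\Phi$ is finite and right-continuous along it. The cells cut the segment into points and open intervals. Passing from an interval to its right endpoint cannot increase $\kappa$. Passing from a point to the next interval involves no jump, so it leaves $\kappa$ unchanged. Thus the segment lies in $C_j$, and $e+te_0\in T$. Again by Lem. 6(i), the continuous function $t\mapsto q(e+te_0)$ has slope at most $-1$ on each interval. This proves (13).

The sets $T$ and $E$ are closed. By (13), a line parallel to $e_0$ either misses both, or meets each of them in a closed half-line or a whole line. Lem. 3(iii), applied to $\mathbb 1_T-\mathbb 1_E$, gives $\chi(\mathbb 1_E)=1$. Hence $\iota_{j,z}(u)=0$. $\square$

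**Lemma 12.** Let $Q\preceq Q'$ and $M(Q)\ne\emptyset$. Then $\nu(Q)$ is lexicographically positive. The difference $\nu(Q)-\nu(Q')$ is zero if the pair is tight, and lexicographically positive otherwise.

**Proof.** Fix $z\in Q$ and a polyhedron $H$, and consider the vector

$$
\big(\chi(\iota_{j,z}\mathbb 1_H)\big)_{j=1}^L. \tag{14}
$$

If $H\cap M(z)=\emptyset$, this vector is zero by Lem. 11. Otherwise, let $j$ be the first index for which $S:=H\cap M(z)\cap C_j$ is nonempty. Then $\kappa=\kappa_j$ on $S$. By Lem. 11, the earlier entries of (14) vanish and the $j$th equals $\chi(\mathbb 1_S)$. The set $S$ is a finite union of polyhedra, and it is locally convex by (12). By Lem. 3(i), its components are polyhedra, so $\chi(\mathbb 1_S)$ is their number. Thus (14) is lexicographically positive.

Taking $H=\mathbb R^r$ proves the first assertion.

For the second, assume $Q\ne Q'$, take $z'\in Q'$, and put $d=z'-z$. Let $H=\{u:\langle d,u\rangle=s\}$. Choose $s$ so large that, among the polyhedra $M(z)$ and $\partial\ell_P^*(z)$, the hyperplane $H$ meets exactly those on which $d$ is unbounded above. By (9), the vector (14) equals $\nu(z)-\nu(z')$. Moreover, $H$ misses $M(z)$ exactly when the pair is tight. $\square$

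### 3.5 The existence theorem

**Theorem 13.** For a PL function $\Phi$, the following are equivalent.

(a) $\Phi$ has a local dual.

(b) Condition (C) holds.

(c) There is a PL function $\Psi$ such that, for all $u$ and $z$,

$$
z\in\partial\Phi(u)\iff u\in M_\Phi(z)\iff z\in M_\Psi(u)\iff u\in\partial\Psi(z).
$$

In this case the local duals of $\Phi$ are exactly the functions in (c). Any two have the same domain, and their difference takes finitely many values on it.

**Proof.** Lem. 5 gives (a)$\Rightarrow$(b). By (3) and Lem. 4, every function in (c) is a local dual, so (c)$\Rightarrow$(a).

Assume (b). Put $\Omega:=\{z:M(z)\ne\emptyset\}=\bigcup_PZ(P)$, a closed union of dual cells. Let $\Psi$ be finite exactly on $\Omega$, and consider two requirements.

- **(R1)** For each dual cell $Q$ and each $u\in M(Q)$, the function $\Psi-u$ is constant on $Q$.
- **(R2)** For $Q\preceq Q'$ in $\Omega$ and $u\in M(Q')$, the jump $(\Psi-u)|_{Q'}-(\Psi-u)|_Q$ is zero if the pair is tight, and positive otherwise.

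By (6), the jump in (R2) does not depend on $u$.

*Requirements (R1) and (R2) imply (c).* The jumps are nonnegative, so $\Psi$ is the minimum of the affine extensions of its pieces to the closed cells. Thus it is PL. Let $z\in\Omega$, and let $z'$ be close to $z$. If their cells form a tight pair, Lem. 7 gives

$$
\Psi(z')=\Psi(z)+\sigma_{M(z)}(z'-z).
$$

Otherwise $\sigma_{M(z)}(z'-z)=\infty$, and $\Psi(z')$ exceeds $\Psi(z)$ by a fixed margin. Since $M(z)$ is closed and convex, $\widehat\partial\Psi(z)=M(z)$. The graph of $M$ is closed, so $\partial\Psi=M$ as well. Together with (3) and $\partial\Phi=Z$, this is (c).

*Construction.* Group the dual cells in $\Omega$ into the equivalence classes generated by the tight pairs. For each class, choose a point $\bar z$ in one of its cells and take $p$ from Lem. 8. By Lem. 9(i), $p^*$ is finite on the whole class. Define $h:=p^*$ there. By Lem. 9(ii), the resulting function $h:\Omega\to\mathbb R$ satisfies (R1) and has zero jump on tight pairs. Put

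$$
\Psi:=h-\sum_{j=1}^L\tau^{L+1-j}\nu_j\ \text{ on }\Omega,\qquad \Psi:=+\infty\ \text{ elsewhere}.
$$

Then (R1) still holds. By Lem. 12, the jump of $\Psi$ is zero on tight pairs, and it tends to $+\infty$ with $\tau$ on each of the finitely many other pairs. Hence (R2) holds for large $\tau$, and (b)$\Rightarrow$(c).

Finally, let $\Psi$ be any local dual. By Lems. 4 and 5, $\Psi$ is PL and itself satisfies (C). Applying Section 3.2 to $\Psi$ gives $\partial\Psi=\partial_p\Psi=M$ and $\operatorname{dom}\Psi=\Omega$. So $\Psi$ is as in (c). It satisfies (R1) by Lem. 5, so two local duals differ by a constant on each dual cell. $\square$

**Remark 1.** Condition (C) is not sufficient for semialgebraic functions. On $\mathbb R^2$, let $\Phi(0)=0$, let $\Phi(u)=1+u_1^2/(4|u_2|)$ for $u_2\ne0$, and let $\Phi=+\infty$ elsewhere. This function is lsc, and $(\partial_p\Phi)^{-1}=M$. We have

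$$
M(0)=\{0\}\times\mathbb R,\qquad M(a,\pm a^2)=\mathbb R_+(2a,\mp1)\quad(a\ne0),
$$

and $M(z)=\{0\}$ for all other $z$. So (C) holds.

Suppose that $\Psi$ is lsc with $\partial_p\Psi=M$. By Lem. 2(ii), $\Psi$ is constant on each of the four open regions cut out by the parabolas $z_2=\pm z_1^2$. Away from the origin, it cannot increase when one enters $U_\pm:=\{\pm z_2\ge z_1^2\}$ vertically. By lower semicontinuity, it is therefore constant on each $U_\pm\setminus\{0\}$. The nonzero subgradients force strictly larger values on the two side regions. Thus $\partial_p\Psi(0)$ is the proximal normal cone at $0$ to one of $\{0\}$, $U_+$, $U_-$ and $U_+\cup U_-$. It is a plane, a ray or a point, whereas $M(0)$ is a line. Hence $\Phi$ has no local dual.

### 3.6 A conjugation formula

**Theorem 14.** Let $\Phi$ be PL and bounded below, and suppose that (C) holds.

(i) We have $\Phi=c+\kappa$ on $\operatorname{dom}\Phi$, where $c$ is polyhedral convex with $\operatorname{dom}c=\operatorname{dom}\Phi$, and $\kappa$ takes finitely many values. In particular, if $\Phi$ is continuous on its domain, then it is convex.

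(ii) For $\beta>0$, extend $e^{-\beta\kappa}$ by zero outside $\operatorname{dom}\Phi$. Write it as $\sum_k\alpha_k\mathbb 1_{R_k}$, with real $\alpha_k$ and finitely many nonempty polyhedra $R_k\subseteq\operatorname{dom}\Phi$. Then the sum in

$$
\Psi(z):=-\frac1\beta\log\sum_k\alpha_k\exp\big(-\beta\,(c+\delta_{R_k})^*(z)\big) \tag{15}
$$

does not depend on the representation. For all sufficiently large $\beta$, this sum is nonnegative and $\Psi$ is a local dual of $\Phi$.

For convex $\Phi$ we may take $\kappa=0$, and (15) is then the Fenchel conjugate.

**Proof.** (i) Let $\Psi_0$ be a local dual of $\Phi$, and let $\bar u\in\operatorname{dom}\Phi$. Then $M_{\Psi_0}(\bar u)=Z(\bar u)\ne\emptyset$. Applying Lem. 8 to $\Psi_0$ gives a polyhedral convex function $p=\Psi_0+\delta_W$. Its conjugate $c:=p^*$ satisfies $\bar u\in\operatorname{dom}c$ and $\partial c(u)\subseteq\partial\Phi(u)$ for all $u$. In particular, $\operatorname{dom}c\subseteq\operatorname{dom}\Phi$.

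Let $u,u'\in\operatorname{dom}c$ lie in one primal cell, and take $z\in\partial c(u)$. By (5),

$$
c(u')-c(u)\ge\langle z,u'-u\rangle=\Phi(u')-\Phi(u).
$$

By symmetry, equality holds. So $\Phi-c$ takes finitely many values on $\operatorname{dom}c$. Hence $c$ is bounded below, which means that $0\in\operatorname{dom}p=W$.

Thus $W$ is the component of $0$ in the graph topology of $\Psi_0$, and $c$ does not depend on $\bar u$. It follows that $\operatorname{dom}c=\operatorname{dom}\Phi$. If $\Phi$ is continuous on this convex set, then $\kappa:=\Phi-c$ is constant.

(ii) For real $t$, we have $(c+\delta_R)^*(z)\ge t$ exactly when $R$ meets the polyhedron $H_t:=\{z-c\ge t\}$. So the sum in (15) equals

$$
\int_{-\infty}^\infty\beta e^{-\beta t}\big[\chi(e^{-\beta\kappa})-\chi(e^{-\beta\kappa}\mathbb 1_{H_t})\big]\,dt,
$$

which does not depend on the representation.

The function $\kappa$ is constant on primal cells. Since $c$ is continuous on its domain, $J(P,P')=\kappa(P')-\kappa(P)$. Thus $\kappa$ is a level function, and Section 3.4 applies to it. We use the representation

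$$
e^{-\beta\kappa}=\sum_j\omega_j\sum_{P\subseteq C_j}\alpha_{jP}\mathbb 1_{\operatorname{cl}P},\qquad \omega_j:=e^{-\beta\kappa_j}-e^{-\beta\kappa_{j+1}},\quad\kappa_{L+1}:=\infty.
$$

Note that $c+\delta_{\operatorname{cl}P}=\ell_P-\kappa(P)$. So for fixed $j$, the coefficients $\alpha_{jP}$ with $(c+\delta_{\operatorname{cl}P})^*(z)=t$ add up to $\chi(\iota_{j,z}\mathbb 1_{\{z-c=t\}})$.

For $z\in\Omega$, the function $z-c$ is continuous and takes finitely many values on the convex set $M(z)$. It therefore equals a constant $h(z)$ there. By Lem. 11, the sum in (15) is zero for $z\notin\Omega$, and for $z\in\Omega$ it equals

$$
e^{-\beta h(z)}\sum_j\omega_j\nu_j(z).
$$

Since $h-u=-c(u)$ on $Z(u)$, the function $h$ satisfies (R1) and all its jumps vanish. Also $\omega_{j+1}/\omega_j\to0$ as $\beta\to\infty$. By Lem. 12, for large $\beta$ the function $\sum_j\omega_j\nu_j$ is positive on $\Omega$, is equal on tight pairs, and decreases strictly from $Q$ to $Q'$ on the other pairs. Hence (15) satisfies (R1) and (R2). $\square$

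### 3.7 Primal-dual examples: Illustration

#### 3.7.1 Counting violated blocks

In (E1) we have $c=0$ and

$$
e^{-\kappa(u)}=\prod_i\big(e^{-\lambda_i}+(1-e^{-\lambda_i})\mathbb 1_{R_i}(u_i)\big).
$$

Expanding the product and using (15) with $\beta=1$ gives

$$
\Psi(z)=\sum_i\big(\sigma_{R_i}(z_i)+\mu_i\mathbb 1_{\{z_i\ne0\}}\big),\qquad e^{-\lambda_i}+e^{-\mu_i}=1. \tag{16}
$$

Both $z\in\partial_p\Phi(u)$ and $u\in\partial_p\Psi(z)$ say that, for each $i$, either $z_i=0$, or $u_i\in R_i$ and $z_i$ is normal to $R_i$ at $u_i$. So $\Psi$ is a local dual, and it remains one for arbitrary $\mu_i>0$. The choices $R_i=\{0\}$ and $R_i=\mathbb R_-$ give the functions $\Psi_{0,\mu}$ and $\Psi_{+,\mu}$ of [16].

#### 3.7.2 Nonseparable penalties

**Proposition 15.** The penalty (E2) has a local dual if and only if, for each index $i$, some group $\Gamma_i\ni i$ is contained in every group that contains $i$. In that case $\Psi(z)=|U(z)|$ is a local dual, where $U(z):=\bigcup_{i:\,z_i\ne0}\Gamma_i$.

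**Proof.** By (3), $z\in Z(u)$ exactly when the support of $z$ is covered by groups on which $u$ vanishes. For the $i$th unit vector $z$, the set $M(z)$ is therefore the union of the subspaces $\{u_\Gamma=0\}$ with $\Gamma\ni i$. This union is convex only if one subspace contains the others. That proves necessity.

If the groups $\Gamma_i$ exist, then $M(z)=\{u:u_{U(z)}=0\}$. Note that $k\in\Gamma_i$ implies $\Gamma_k\subseteq\Gamma_i$. So for $z'$ near $z$ we have $\Psi(z')\ge\Psi(z)$, with equality exactly when $z'$ is supported in $U(z)$. Hence the PL function $\Psi$ has $\partial_p\Psi=M$, and Lem. 4 applies. $\square$

**Remark 2.** Closedness in (C) matters. For $\Phi(u)=\mathbb 1_{\{u_1>0,\,u_2>0\}}$ on $\mathbb R^2$, all the sets $M(z)$ are convex, but $M(1,0)=\{0\}\times(0,\infty)$. So there is no local dual. Adding $\mathbb 1_{\{u\ne0\}}$ puts the origin in every $M(z)$ and restores (C). The resulting penalty is its own local dual.

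#### 3.7.3 Separable penalties and other relatives of cardinality

The next result does not assume piecewise linearity.

**Proposition 16.** Let $\Phi(u)=\sum_i\varphi_i(u_i)$, where each $\varphi_i:\mathbb R\to[0,\infty]$ is lsc, vanishes at $0$, is nonincreasing on $\mathbb R_-$ and is nondecreasing on $\mathbb R_+$. Then $\Phi$ has a local dual if and only if each term has the form

$$
\varphi(u)=c(u)+\lambda_-\mathbb 1_{\{u<t_-\}}+\lambda_+\mathbb 1_{\{u>t_+\}},\qquad t_-\le t_+,\quad\lambda_\pm\ge0, \tag{17}
$$

where $c$ is lsc and convex, is finite and affine on $(-\infty,t_-]$ if $\lambda_->0$, and is finite and affine on $[t_+,\infty)$ if $\lambda_+>0$.

**Proof.** The proximal subdifferential of a separable sum is the product of those of its terms. So we may work with one term $\varphi$.

*Necessity.* By Lem. 4, each $I(z):=(\partial_p\varphi)^{-1}(z)$ is an interval. Two of these intervals with different $z$ cannot share a nondegenerate subinterval, since $\varphi$ is differentiable almost everywhere on its domain. Subgradients are nonnegative at positive points and nonpositive at negative points. We also have

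$$
0\le u_1<u_2,\quad u_1\in I(z_1),\quad u_2\in I(z_2),\quad z_1>z_2\ \Longrightarrow\ [u_1,u_2]\subseteq I(z_2). \tag{18}
$$

Indeed, since $0\le z_2<z_1$, a minimizer of $\varphi-z_2$ on $[0,u_1]$ is a local minimizer on $\mathbb R$, and so belongs to $I(z_2)$.

Suppose that $\partial_p\varphi$ is not monotone. Up to reflection, there are points as in (18). If some $u_3\in(u_1,u_2)$ had a subgradient $z_3\ne z_2$, we could move $z_3$ toward $z_2$ and assume $z_3<z_1$. Then (18) would give $[u_1,u_3]\subseteq I(z_3)\cap I(z_2)$, which is impossible. By Lem. 2(ii), $\varphi$ is affine with slope $z_2$ on $(u_1,u_2)$.

Since $z_1>z_2$ is a subgradient at $u_1$, the function $\varphi$ has a jump $\lambda_+>0$ to the right of $t_+:=u_1$. Hence $[z_2,\infty)\subseteq\partial_p\varphi(t_+)$. Applying (18) with large $z_1$ shows that every subgradient on $(t_+,\infty)$ equals $z_2$. So $\varphi$ is finite and affine there. In particular, $t_+$ is the largest discontinuity of $\varphi$, and it is the same for all pairs as in (18).

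Remove this jump, and the corresponding jump on the negative side if there is one. This leaves an lsc function $c$ with $\partial_pc\subseteq\partial_p\varphi$. A failure of monotonicity of $\partial_pc$ would, up to reflection, require a subgradient of $c$ at $t_+$ larger than the slope of $c$ on $[t_+,\infty)$. That is impossible. So $\partial_pc$ is monotone, and by taking limits so is $\partial c$. Therefore $c$ is convex [10, Thm. 12.17].

*Sufficiency.* Let $s_\pm$ be the slopes of $c$ on the penalized half-lines. If $\lambda_\pm=0$, put $t_\pm=s_\pm=\pm\infty$. Let $c_0:=c+\delta_{[t_-,t_+]}$. All proximal subgradients of $\varphi$ are flat, and

$$
\operatorname{gph}\partial_p\varphi=\operatorname{gph}\partial c\cup\operatorname{gph}\partial c_0.
$$

The function $c_0^*$ is affine on $(-\infty,s_-]$ and on $[s_+,\infty)$, and $c^*=c_0^*+\delta_{[s_-,s_+]}$. So $\psi:=c_0^*+\mathbb 1_{\{z<s_-\}}+\mathbb 1_{\{z>s_+\}}$ is again of the form (17). Its proximal subdifferential has the graph $\operatorname{gph}\partial c_0^*\cup\operatorname{gph}\partial c^*$, and Lem. 4 applies. $\square$

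Consequently, no continuous nonconvex penalty in this class has a local dual. This excludes capped $\ell_1$, the ramp loss, SCAD, MCP and $\ell_p$.

The indicator of $\{\|u\|_0\le s\}$ with $1\le s<r$ has no local dual, because $M(0)$ is not convex.

The rank function on matrices of size at least $2\times2$ has none either. In the leading $2\times 2$ block, $\operatorname{Diag}(0,1)$ is a proximal subgradient at $\operatorname{Diag}(1,0)$. It is not flat, since (2) fails for $\rho<1$ along the curve $(1,t)^\top(1,t)$.

## 4 Primal and Dual Optimality Analysis

### 4.1 Correspondence of primal and dual solutions

Def. 1 involves only quadratic test problems. For PL penalties, this already gives the correspondence for general three-block problems. Call $(x,w)$, with $w=[y;z]$, a *KKT pair* if

$$
-A^\top y-B^\top z\in\partial f(x),\qquad y\in\partial g(Ax),\qquad z\in\partial\Phi(Bx-b).
$$

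**Theorem 17.** Let $\Phi$ be PL and satisfy (C), and let $\Psi$ be any local dual.

(i) If $(x,w)$ is a KKT pair, then $x$ and $w$ are local minimizers of (P) and (D). Moreover, with $u=Bx-b$,

$$
F(x)+G(w)=\Phi(u)+\Psi(z)-\langle u,z\rangle.
$$

(ii) A local minimizer $x$ of (P) belongs to a KKT pair, provided that some $x'$ satisfies

$$
x'\in\operatorname{ri}\operatorname{dom}f,\qquad Ax'\in\operatorname{ri}\operatorname{dom}g,\qquad B(x'-x)\in\operatorname{dom}\sigma_{\partial\Phi(Bx-b)}.
$$

(iii) A local minimizer $w=[y;z]$ of (D) belongs to a KKT pair, provided that some $[y';z']$ satisfies

$$
-A^\top y'-B^\top z'\in\operatorname{ri}\operatorname{dom}f^*,\qquad y'\in\operatorname{ri}\operatorname{dom}g^*,\qquad z'-z\in\operatorname{dom}\sigma_{\partial\Psi(z)}.
$$

**Proof.** Let $\Theta:=f+g\circ A$ and $x\in\operatorname{dom}F$, and put $u=Bx-b$. By Lem. 6(iii) and the lower semicontinuity of $\Theta$, we have $F(x')>F(x)$ for all $x'$ near $x$ with $B(x'-x)\notin K(u)$. Hence $x$ is a local minimizer of (P) if and only if it minimizes the convex function

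$$
x'\mapsto\Theta(x')+\sigma_{\partial\Phi(u)}\big(B(x'-x)\big).
$$

The last term is polyhedral, with subdifferential $B^\top\partial\Phi(u)$ at $x$. So membership in a KKT pair is sufficient for local minimality. Under the condition in (ii), it is also necessary, by the convex sum and chain rules [9, Thms. 23.8 and 23.9].

Since $\Psi$ is PL and satisfies (C), the same argument applies to (D). The resulting optimality condition is that some $x\in\partial f^*(-A^\top y-B^\top z)$ satisfies $Ax\in\partial g^*(y)$ and $Bx-b\in\partial\Psi(z)$. By Thm. 13 and [9, Thm. 23.5], this says exactly that $(x,w)$ is a KKT pair.

The value formula follows from the Fenchel–Young equalities for $f$ and $g$. $\square$

### 4.2 An identity for the duality gaps

Since (D) is written as a minimization, the duality gap of a KKT pair is $F(x)+G(w)$. In Fenchel duality this gap is zero. With the weights in (16), there is a counterpart that involves all local solutions together. The proof adapts the random sampling argument of Clarkson [5] and of Gärtner and Welzl [7].

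**Proposition 18.** Let $\Phi$ be as in (E1) and $\Psi$ as in (16). Suppose that $f$ is strongly convex, and that some $x'\in\operatorname{ri}\operatorname{dom}f$ satisfies $Ax'\in\operatorname{ri}\operatorname{dom}g$ and $(Bx'-b)_i\in R_i$ for all $i$. Then (P) has finitely many local minimizers $x$, and each belongs to a KKT pair $(x,w_x)$. For any choice of the partners $w_x$,

$$
\sum_x\exp\big(-F(x)-G(w_x)\big)\le1.
$$

Equality holds if each $x$ has a unique partner.

**Proof.** For a set $S$ of blocks, let $x_S$ be the unique minimizer of $\Theta$ subject to $(Bx-b)_i\in R_i$ for $i\in S$. By the Slater condition, $x_S$ belongs to a KKT pair with $z_i=0$ for $i\notin S$. So it is a local minimizer of (P). Conversely, a local minimizer $x$ equals $x_S$ for $S=\{i:(Bx-b)_i\in R_i\}$, because the penalty is constant near $x$ on that feasible set.

By the convex optimality conditions, $x_S=x$ if and only if some KKT pair $(x,w)$ satisfies, with $u=Bx-b$,

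$$
\{i:z_i\ne0\}\subseteq S\subseteq\{i:u_i\in R_i\}. \tag{19}
$$

Now put each $i$ into $S$ independently with probability $e^{-\mu_i}=1-e^{-\lambda_i}$. For a fixed KKT pair, the event (19) has probability

$$
\prod_{z_i\ne0}e^{-\mu_i}\prod_{u_i\notin R_i}e^{-\lambda_i}=\exp\big(-F(x)-G(w)\big).
$$

Here we used Thm. 17(i) and $\sigma_{R_i}(z_i)=\langle u_i,z_i\rangle$. The events belonging to different $x$ are disjoint. If the partners are unique, they cover all outcomes. $\square$

## 5 Conclusion

Among piecewise linear penalties, a dual that preserves local minimizers exists exactly when the local minimizers of every linear perturbation form a closed convex set. If such a penalty is bounded below, its nonconvexity comes entirely from jumps, and (15) produces a dual. The Fenchel conjugate of a polyhedral convex function and the two dual penalties of [16] are instances of this one formula.

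The results concern local solutions, and they do not assert that global minimizers correspond. They also do not classify the pairs that satisfy (1) without preserving local minimizers. For nonseparable penalties with curved pieces, Remark 1 shows that an additional condition is needed, and finding it remains open.
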